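# Convergence of the new relaxed acceleration two-sweep modulus-based matrix splitting method beyond the comparison-matrix bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the new relaxed acceleration two-sweep modulus-based matrix splitting (NRATMMS) method of Yu, Zhang, Chen and Han for linear complementarity problems with an $H_+$-matrix $A$. Their convergence theorems apply only when $\Omega-|B|$ is an M-matrix, where $\Omega$ is the parameter matrix and $B$ is the off-diagonal part of $A$. We prove a strictly weaker sufficient condition for arbitrary splittings. In particular, with two equal H-splittings, relaxation parameter $1$ and an unsplit $\Omega$, the method converges for every positive diagonal $\Omega$. We then consider a three-parameter subfamily on matrix classes defined by weighted row sums. Under explicit restrictions on two of the parameters, we find the exact convergence threshold for the third. We also give parameters whose worst-case convergence factor is optimal in this subfamily, to first order as the dominance margin tends to zero.

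**Keywords:** linear complementarity problem; modulus-based matrix splitting; two-sweep iteration; $H_+$-matrix; convergence threshold; optimal parameters

**Mathematics Subject Classification:** 65F10, 65H10, 90C33

## 1. Introduction

Quadratic programs, obstacle problems and models for American options all lead to the linear complementarity problem [1]. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, this problem, written LCP$(A,q)$, asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^\top(Az+q)=0. \tag{1.1}$$

Bai's modulus-based matrix splitting method [2] solves (1.1) through a change of variables and one linear system per step. Accelerated and two-sweep versions were developed in [3–5], and [6] is a recent survey. Wu and Li [7] avoided the change of variables. For a splitting $A=M-N$ and a positive diagonal matrix $\Omega$, their NMMS method is

$$(\Omega+M)z^{k+1}=Nz^k+|(A-\Omega)z^k+q|-q. \tag{1.2}$$

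Yu, Zhang, Chen and Han [8] extended (1.2) to the NRATMMS method (Algorithm 3.1 below). It uses two splittings $A=M_1-N_1=M_2-N_2$, two diagonal splittings $\Omega=\Omega_1-\Omega_2=\Omega_3-\Omega_4$, and a relaxation parameter $\theta\ge0$. Their Lemma 8 gives convergence when $A$ is an $H_+$-matrix, $A=M_1-N_1$ is an H-splitting, and

$$\rho\Big((\Omega_1+\langle M_1\rangle)^{-1}\big[(\theta+|1-\theta|)|N_1+\Omega_2|+|M_2-\Omega_3|+|\Omega_4-N_2|\big]\Big)<1. \tag{1.3}$$

Both of their main theorems [8, Theorems 3.1 and 3.2] are proved by verifying (1.3). They leave the theoretical choice of optimal parameters open.

Write $A=D-B$, where $D$ is the diagonal part of $A$. Whatever the splittings are, (1.3) forces $\Omega-|B|$ to be an M-matrix (Remark 3.1). The conditions for related one-sweep schemes in [9, Theorem 4.2] and [10, Corollary 4.2] impose the same restriction. The parameter study [11] works with $\Omega\ge D$ and singles out $\Omega=D$.

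The aim of this paper is to remove this restriction. We estimate the energy of each error component over all steps, and only afterwards compare the components. For $H_+$-matrices this gives the following results.

1. Theorem 3.1 is a convergence criterion for the whole NRATMMS method. It contains (1.3), and hence both main theorems of [8].
2. If the two splittings are the same H-splitting, $\theta=1$ and $\Omega_2=\Omega_4=0$, then every positive diagonal $\Omega$ gives convergence (Theorem 3.2).
3. Let $N_1$ have zero diagonal, and let $N_2=\varepsilon N_1$, $\Omega_2=\Omega_4=0$ and $\Omega=\omega D$. Consider all splittings for which the weighted row sums of $D^{-1}|D-M_1|$ and $D^{-1}|N_1|$ are at most $\mu$ and $\nu$, where $\mu+\nu<1$. Under explicit restrictions on $(\theta,\varepsilon)$, the exact convergence threshold on this class is
$$\omega=\tfrac12|\theta-\varepsilon|\Big(\sqrt{(1+\nu)^2-\mu^2}-\sqrt{(1-\nu)^2-\mu^2}\Big)$$
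(Theorems 3.3 and 3.4).
4. On the same class we determine the exact worst-case factor and the best $\omega$ for $\theta=\varepsilon=1$. As $\mu+\nu\to1$ with $\nu$ fixed, this choice is optimal to first order among all $(\theta,\varepsilon,\omega)$, and it beats (1.2) with every $\Omega=\omega D$ (Theorem 3.5).

Several ideas come from elsewhere. Without a splitting, convergence for every value of the parameter is classical for symmetric positive definite problems [12]. Our telescoping estimate is a componentwise version of the argument for the Peaceman–Rachford method [13]. A preconditioned Douglas–Rachford method for saddle-point problems that converges for all step sizes is given in [14]. Theorem 3.3 uses Zames–Falb multipliers [15, 16], together with the frequency weighting and small-gain reasoning of robust control [17]. Such multipliers were applied to optimization algorithms in [18] and to ReLU feedback systems in [19]. To our knowledge, results 1–4 are new.

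Section 2 contains notation and auxiliary lemmas. Section 3 proves the main results, Section 4 evaluates them on examples, and Section 5 concludes.

## 2. Preliminaries

Absolute values and inequalities are entrywise, and $\mathbf 1$ is the vector of ones. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An M-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an M-matrix.

A splitting $A=M-N$ is an H-splitting if $\langle M\rangle-|N|$ is an M-matrix. If $A$ is an $H_+$-matrix, such an $M$ has a positive diagonal, because $|m_{ii}|>|n_{ii}|$ and $m_{ii}-n_{ii}>0$.

**Lemma 1.** ([1, 20]) *(i) If $A$ is an $H_+$-matrix, then LCP$(A,q)$ has a unique solution for every $q$.*

*(ii) A matrix $P$ with nonpositive off-diagonal entries is an M-matrix if and only if $Pv>0$ for some $v>0$.*

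*(iii) If $P$ is an M-matrix, $Q\ge0$ and $\rho(P^{-1}Q)<1$, then $(P-Q)v>0$ for some $v>0$.*

**Lemma 2.** *Let $s_0,\dots,s_\ell,t_0,\dots,t_\ell$ be real numbers with $s_0,t_0>0$ and*

$$\sqrt{\tau s_0^2+(1-\tau)t_0^2}>\sum_{j=1}^{\ell}\sqrt{\tau s_j^2+(1-\tau)t_j^2}\qquad(0\le\tau\le1). \tag{2.1}$$

*Then there is $c>0$ with the following property. In any real inner product space, $\|x_j\|\le\|x_0\|$ for all $j$ implies*

$$\Big\langle\sum_{j=0}^\ell s_jx_j,\ \sum_{j=0}^\ell t_jx_j\Big\rangle\ge c\|x_0\|^2 .$$

*Proof.* By scaling and an isometry, we may assume that the space is $\mathbb R^{2\ell+2}$ and that $x_0$ is a fixed unit vector. Put $a=\sum s_jx_j$ and $b=\sum t_jx_j$. The tuples $(x_1,\dots,x_\ell)$ form a compact connected set, and $\langle a,b\rangle=s_0t_0>0$ at the origin. It therefore suffices to exclude $\langle a,b\rangle=0$.

The cases $\tau=1$ and $\tau=0$ of (2.1) give $a,b\ne0$. If $a\perp b$, there is an orthogonal skew-symmetric matrix $J$ with $Ja/\|a\|=b/\|b\|$, since the dimension is even. Then

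$$\sum_{j=0}^\ell\big(\|b\|s_jJ-\|a\|t_jI\big)x_j=0 .$$

The $j$th matrix in this sum multiplies lengths by $(\|b\|^2s_j^2+\|a\|^2t_j^2)^{1/2}$. The triangle inequality now contradicts (2.1) for $\tau=\|b\|^2/(\|a\|^2+\|b\|^2)$. □

For $\mu,\nu\ge0$ with $\mu+\nu<1$, define

$$w(\mu,\nu)=\tfrac12\Big(\sqrt{(1+\nu)^2-\mu^2}-\sqrt{(1-\nu)^2-\mu^2}\Big). \tag{2.2}$$

**Lemma 3.** *Let $w=w(\mu,\nu)$. Then $w^2\le\nu(\mu+\nu)$, and*

$$\frac{\mu^2}{1-p}+\frac{\nu^2}{p}<1$$

*for all $p>w^2$ sufficiently close to $w^2$. If $\nu>0$, the left-hand side equals $1$ at $p=w^2$.*

*Proof.* Let $\bar w$ be (2.2) with a plus sign between the square roots. Then $w<\bar w\le1$, $w\bar w=\nu$ and $w^2+\bar w^2=1+\nu^2-\mu^2$. Hence

$$\mu^2p+\nu^2(1-p)-p(1-p)=(p-w^2)(p-\bar w^2).$$

This proves the last two claims. At $p=\nu(\mu+\nu)$ the left-hand side equals $\mu\nu((\mu+\nu)^2-1)\le0$, which proves the first. □

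For $x\in\ell_2(\mathbb Z)$ and $|\lambda|=1$, write $\hat x(\lambda)=\sum_kx^k\lambda^{-k}$. For any sequence, put $\|x\|_m^2=\sum_{k=0}^m|x^k|^2$.

A *weight* is a real rational function $\psi$ that is finite and positive on the unit circle. By the Fejér–Riesz theorem, $\psi=|G|^2$ there, for a real rational $G$ with no zeros or poles in $1\le|\lambda|\le\infty$. Thus $G$ and $G^{-1}$ act as bounded convolutions on $\ell_2$. They are causal: the output at time $k$ depends only on inputs up to time $k$.

We call $\sum_jc_j\lambda^j$ *admissible* if the $c_j$ are real and absolutely summable, $c_j\le0$ for $j\ne0$, and $\sum_jc_j\ge0$. The next lemma is a special case of the Zames–Falb inequality [15, 16].

**Lemma 4.** *Let $x^*\in\mathbb R$ and $\phi(x)=|x+x^*|-|x^*|$. For a real sequence $x\in\ell_2$, put $\pi^k=(x^k+\phi(x^k))/2$ and $\sigma^k=(x^k-\phi(x^k))/2$. If $\sum_jc_j\lambda^j$ is admissible, then*

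$$\sum_jc_j\sum_k\pi^{k+j}\sigma^k\ge0.$$

*Proof.* Since $|\phi(x)|\le|x|$, we have $\pi^k\sigma^k\ge0$. If $x^*\le0$, then $\pi^l\ge0$, and $\sigma^l\le|x^*|$ with equality wherever $\pi^l>0$. So $\pi^l\sigma^k\le\pi^l\sigma^l$. If $x^*\ge0$, then $\sigma^k\le0$, and $\pi^k\ge-x^*$ with equality wherever $\sigma^k<0$. So $\pi^l\sigma^k\le\pi^k\sigma^k$. In both cases $\sum_k\pi^{k+j}\sigma^k\le\sum_k\pi^k\sigma^k$ for every $j$, and the claim follows. □

**Lemma 5.** *For $|\alpha|,|\beta|<1/4$, let $Z_{\alpha\beta}=1+\alpha(\lambda-1)+\beta(\lambda^{-1}-1)$.*

*(i) There is a single weight $\psi$ such that $\psi/Z_{\alpha\beta}$ is admissible whenever $|\alpha|,|\beta|\le1/8$.*

*(ii) For each pair with $|\alpha|,|\beta|<1/4$, there is a weight $\psi$ such that $\psi/Z_{\alpha\beta}$ is admissible.*

*Proof.* Put $Z=Z_{\alpha\beta}$ and $\gamma=1-\alpha-\beta$. On the unit circle $\operatorname{Re}Z>0$. For any weight $\psi$, the coefficients of $\psi/Z$ are real and absolutely summable, and their sum is $\psi(1)>0$. Only their signs need checking.

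(i) Take $\psi=\sum\psi_j\lambda^j$ with $\psi_0=13/6$ and $\psi_j=-2^{-|j|}$ for $j\ne0$. Then $\psi\ge1/6$. The coefficients of $\gamma\psi/Z$ solve

$$c_j=\psi_j-ac_{j-1}-bc_{j+1},\qquad a=\alpha/\gamma,\quad b=\beta/\gamma,\quad |a|,|b|\le1/6.$$

The right-hand side defines a contraction of $\ell_\infty$. Consider the closed set given by $|c_0-\psi_0|\le1/3$ and $|c_j-\psi_j|\le2^{-|j|}$ for $j\ne0$. On this set, $(|c_{j-1}|+|c_{j+1}|)/6$ is at most $1/3$ for $j=0$, at most $1/2$ for $|j|=1$, and at most $\frac56\,2^{-|j|}$ for $|j|\ge2$. So the set is invariant and contains the fixed point. Hence $c_j\le0$ for $j\ne0$.

(ii) Take $\psi=|Z|^2\chi$, where $\chi=\sum\chi_j\lambda^j$ is a weight chosen below. The coefficients of $\psi/Z=\bar Z\chi$ are $c_j=\gamma\chi_j+\alpha\chi_{j+1}+\beta\chi_{j-1}$. By symmetry it suffices to check $j\ge1$.

If $\alpha,\beta\ge0$, choose $\chi=4\gamma-\lambda-\lambda^{-1}$, which is positive because $\gamma>1/2$. Then $c_1=\gamma(4\beta-1)$, $c_2=-\beta$, and $c_j=0$ for $j>2$.

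If $\min\{\alpha,\beta\}<0$, choose $\chi_0=3$ and $\chi_j=-4^{1-|j|}$ for $j\neq0$, so that $\chi\ge1/3$. Then $c_1=-1+\frac34\alpha+4\beta$, and $c_j=-4^{1-j}(1-\frac34\alpha+3\beta)$ for $j\ge2$.

All these numbers are nonpositive. □

## 3. The method and convergence

Throughout this section $A=D-B$ is an $H_+$-matrix, $D=\operatorname{diag}(d_i)$, and $\Omega$ is a positive diagonal matrix.

**Algorithm 3.1.** ([8]) (**The NRATMMS method**) *Choose splittings $A=M_1-N_1=M_2-N_2$, a number $\theta\ge0$, and nonnegative diagonal matrices with $\Omega=\Omega_1-\Omega_2=\Omega_3-\Omega_4$ and $\Omega_1+M_1$ nonsingular. Starting from $z^0,z^1\in\mathbb R^n$, solve for $k=1,2,\dots$*

$$(\Omega_1+M_1)z^{k+1}=(N_1+\Omega_2)[\theta z^k+(1-\theta)z^{k-1}]+|(M_2-\Omega_3)z^k+(\Omega_4-N_2)z^{k-1}+q|-q. \tag{3.1}$$

The solution $z^*$ of (1.1) is a fixed point of (3.1), since $(\Omega+A)z^*+q=|(A-\Omega)z^*+q|$. We write $e^k=z^k-z^*$. We say that the method *converges* if $e^k\to0$ R-linearly for all $q$, $z^0$ and $z^1$.

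Put $K=N_1+\Omega_2$ and $E=N_2-\Omega_4$. For $0<r\le1$, define

$$\begin{aligned}Y_0&=r(\Omega_1+M_1),&Y_1&=-\theta K,&Y_2&=(\theta-1)K/r,\\ X_0&=\Omega_3-M_2,&X_1&=E/r,&X_2&=0,\end{aligned}$$

and set $S_l=(Y_l+X_l)/2$ and $T_l=(Y_l-X_l)/2$. For $r=1$ these matrices are

$$\begin{aligned}S_0&=\Omega+\tfrac12(K-E),&S_1&=\tfrac12(E-\theta K),&S_2&=\tfrac12(\theta-1)K,\\ T_0&=A+\tfrac12(K+E),&T_1&=-\tfrac12(E+\theta K),&T_2&=\tfrac12(\theta-1)K.\end{aligned} \tag{3.2}$$

Let $s_i=(S_0)_{ii}$ and $t_i=(T_0)_{ii}$. For a fixed row $i$, the symbol $\sum'$ denotes the sum over all $1\le j\le n$ and $0\le l\le2$ with $(j,l)\ne(i,0)$.

**Theorem 3.1.** *Let $0<r\le1$. Suppose that $s_i,t_i>0$ for all $i$, and that some $v>0$ satisfies*

$$v_i\sqrt{\tau s_i^2+(1-\tau)t_i^2}>{\sum}'v_j\sqrt{\tau(S_l)_{ij}^2+(1-\tau)(T_l)_{ij}^2} \tag{3.3}$$

*for all $i$ and all $\tau\in[0,1]$. Then Algorithm 3.1 converges, and $\limsup_k\|e^k\|^{1/k}<r$.*

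*Proof.* Put $u^k=r^{-k}e^k$ for $k\ge0$ and $u^k=0$ for $k<0$. Define

$$a^k=\sum_lS_lu^{k-l},\qquad b^k=\sum_lT_lu^{k-l}.$$

Subtract the fixed-point equation from (3.1) and use $\big||x|-|y|\big|\le|x-y|$. This gives

$$|a^{k+1}+b^{k+1}|\le|a^k-b^k|\qquad(k\ge1).$$

Therefore $4a_i^kb_i^k\le(a_i^k+b_i^k)^2-(a_i^{k+1}+b_i^{k+1})^2$ for $k\ge1$. Summation yields

$$\sum_{k=0}^ma_i^kb_i^k\le a_i^0b_i^0+\tfrac14(a_i^1+b_i^1)^2\qquad\text{for all }i\text{ and }m. \tag{3.4}$$

Fix $m$ and let $x_{jl}=(u_j^{k-l}/v_j)_{k=0}^m\in\mathbb R^{m+1}$. Choose $i$ so that $\|x_{i0}\|$ is largest. Then $\|x_{jl}\|\le\|x_{j0}\|\le\|x_{i0}\|$ for all $j$ and $l$.

Apply Lemma 2 with the coefficients $(S_l)_{ij}v_j$ and $(T_l)_{ij}v_j$. It shows that the left-hand side of (3.4) is at least $c\|x_{i0}\|^2$. There are finitely many rows, so $c>0$ can be chosen independently of $i$ and $m$. Hence $\sum_kr^{-2k}\|e^k\|^2<\infty$.

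The hypotheses are strict inequalities and $\tau$ ranges over a compact set, so they also hold for a slightly smaller $r$. The conclusion follows. □

For $r=1$ and $v>0$, put

$$\sigma_i=\frac1{v_i}{\sum}'|(S_l)_{ij}|v_j,\qquad b_i=\frac1{v_i}{\sum}'\max\{|(S_l)_{ij}|,|(T_l)_{ij}|\}v_j .$$

Clearly $\sigma_i\le b_i$. By (3.2), $\sigma_i$ measures the mismatch between the two splittings, and it vanishes when $K=E$ and $\theta=1$.

**Corollary 3.1.** *Algorithm 3.1 converges if, for some $v>0$,*

$$t_i>b_i\quad\text{and}\quad s_i>\sqrt{\sigma_ib_i}\qquad(1\le i\le n). \tag{3.5}$$

*Proof.* For real $S,T$ and $g=\max\{|S|,|T|\}$, we have $\tau S^2+(1-\tau)T^2\le g\,(\tau|S|+(1-\tau)g)$. By the Cauchy–Schwarz inequality, the right-hand side of (3.3) is at most $v_i\sqrt{\tau\sigma_ib_i+(1-\tau)b_i^2}$. Thus (3.5) implies (3.3). □

**Remark 3.1.** Assume the hypotheses of [8, Lemma 8], including (1.3), and take $r=1$. Then $\Omega_1+\langle M_1\rangle=\langle Y_0\rangle$ is an M-matrix, and Lemma 1(iii) gives $v>0$ with

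$$\big(\langle Y_0\rangle-|Y_1|-|Y_2|-|X_0|-|X_1|\big)v>0.$$

We have $(Y_0)_{ii}-|(X_0)_{ii}|=2\min\{s_i,t_i\}$ and $|Y_l|+|X_l|=2\max\{|S_l|,|T_l|\}$. So this inequality says precisely that

$$t_i>b_i\quad\text{and}\quad s_i>b_i.$$

Corollary 3.1 therefore contains Lemma 8 and Theorems 3.1 and 3.2 of [8]. It lowers the bound on $s_i$ from $b_i$ to the geometric mean $\sqrt{\sigma_ib_i}$.

Moreover, $\Omega=\sum_lS_l$ and $A=\sum_lT_l$. Hence $s_i>b_i$ implies $(\Omega v)_i>\sum_{j\ne i}\sum_l|(T_l)_{ij}|v_j\ge(|B|v)_i$. Thus (1.3) can hold only if $\Omega-|B|$ is an M-matrix. The next theorem shows that (3.5) has no such limitation.

**Theorem 3.2.** *Let $A=M-N$ be any H-splitting of the $H_+$-matrix $A$. Take $M_1=M_2=M$, $N_1=N_2=N$, $\Omega_2=\Omega_4=0$ and $\theta=1$, so that (3.1) becomes*

$$(\Omega+M)z^{k+1}=Nz^k+|(M-\Omega)z^k-Nz^{k-1}+q|-q .$$

*This iteration converges for every positive diagonal matrix $\Omega$.*

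*Proof.* Choose $v>0$ with $(\langle M\rangle-|N|)v>0$. Then $\Omega+M$ is strictly diagonally dominant after scaling its columns by $v$, so it is nonsingular. By (3.2), $S_0=\Omega$, $S_1=S_2=T_2=0$, $T_0=M$ and $T_1=-N$. Hence $t_i>b_i$, $\sigma_i=0$ and $s_i>0$, and Corollary 3.1 applies. □

We now turn to exact thresholds. Let $A=M-N$, where $N$ has zero diagonal. In Algorithm 3.1 take $N_1=N$, $N_2=\varepsilon N$ with $\varepsilon\in\mathbb R$, and $\Omega_2=\Omega_4=0$. This gives

$$(\Omega+M)z^{k+1}=N[\theta z^k+(1-\theta)z^{k-1}]+\big|(M-\Omega)z^k-N[(1-\varepsilon)z^k+\varepsilon z^{k-1}]+q\big|-q. \tag{3.6}$$

The pair $(\theta,\varepsilon)=(1,0)$ is the NMMS method (1.2), and $(1,1)$ is the iteration of Theorem 3.2. The experiments of [8] use $\varepsilon=0$ with the Gauss–Seidel splitting. Put

$$\xi=\theta-\varepsilon,\qquad \eta=\theta+\varepsilon-1,\qquad \kappa=\max\{|(1-\xi)(1-\varepsilon)|,\ |(1+\xi)(\theta-1)|\}.$$

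Write $\Omega=\operatorname{diag}(\omega_id_i)$. Fix a row $i$, and let $f^k=(D^{-1}(D-M)e^k)_i$ and $g^k=(D^{-1}Ne^k)_i$. With the row index dropped, the $i$th error component satisfies, for $k\ge1$,

$$y^k=\phi(x^k),\qquad\text{where}\qquad\begin{aligned}y^k&=(1+\omega)e^{k+1}-f^{k+1}-\theta g^k-(1-\theta)g^{k-1},\\ x^k&=(\omega-1)e^k+f^k+(1-\varepsilon)g^k+\varepsilon g^{k-1}.\end{aligned} \tag{3.7}$$

Here $\phi$ is the function of Lemma 4 with $x^*=((\Omega-A)z^*-q)_i/d_i$.

**Lemma 6.** *Let $\omega>0$, $0<p<1$, $\xi^2p\le\omega^2$ and $|\eta|\le1$. Put*

$$Z=\omega+\frac p2\Big[(1-\xi)(1-\varepsilon)(\lambda-1)+(1+\xi)(\theta-1)(\lambda^{-1}-1)\Big].$$

*Suppose that $Z$ has no zero on the unit circle, and that $\psi=|G|^2$ is a weight for which $\psi/Z$ is admissible. If scalar sequences $e,f,g$ vanish for $k<0$ and satisfy (3.7) for all $k\in\mathbb Z$, then*

$$\|Ge\|_m^2\le\frac{\|Gf\|_m^2}{1-p}+\frac{\|Gg\|_m^2}{p}\qquad(m\ge0). \tag{3.8}$$

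*Proof.* First assume $f,g\in\ell_2$. Then $e\in\ell_2$, because $|\phi(x)|\le|x|$ and $|\omega-1|<\omega+1$.

Let $\lambda=\exp(\mathrm it)$, $c=\cos(t/2)$ and $s=\sin(t/2)$. At this frequency, write $e,f,g$ for $\hat e,\hat f,\bar\lambda\hat g$. Define

$$P=\lambda^{-1/2}(\hat x+\hat y)/2,\qquad Q=\lambda^{-1/2}(\hat x-\hat y)/2.$$

From (3.7) and the definition of $Z$,

$$\begin{aligned}P&=(c\omega+\mathrm is)e-\mathrm isf-\mathrm i\eta sg,\\ Q&=-(c+\mathrm is\omega)e+cf+(c+\mathrm i\xi s)g,\\ Z&=\omega-p\xi\eta s^2+\mathrm ipsc(1-\eta-\xi^2).\end{aligned} \tag{3.9}$$

Put $a=P/Z$ and $\Delta=\omega^2-\xi^2p\ge0$, and let

$$e'=e-(c-\mathrm is\omega)a,\qquad f'=f-(1-p)ca,\qquad g'=g-p(c-\mathrm i\xi s)a .$$

Completing squares gives

$$\frac{|f|^2}{1-p}+\frac{|g|^2}p-|e|^2-2\operatorname{Re}(a\bar Q)=W-|e'|^2,\qquad W=\frac{|f'|^2}{1-p}+\frac{|g'|^2}p+\Delta s^2|a|^2. \tag{3.10}$$

Substitution in the formula for $P$ gives

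$$Za=(c\omega+\mathrm is)e'-\mathrm isf'-\mathrm i\eta sg'+(Z-\mathrm isc\Delta)a,$$

that is, $(c\omega+\mathrm is)e'=\mathrm i(sf'+\eta sg'+c\Delta sa)$. By the Cauchy–Schwarz inequality,

$$(c^2\omega^2+s^2)|e'|^2\le\big(s^2(1-p)+s^2\eta^2p+c^2\Delta\big)W\le(s^2+c^2\omega^2)W .$$

So (3.10) is nonnegative. Multiply it by $\psi$ and average over the circle. By Parseval's identity, the term $\psi\operatorname{Re}(a\bar Q)$ becomes the sum in Lemma 4 for the admissible function $\psi/Z$. That sum is nonnegative. This proves (3.8) with full $\ell_2$ norms.

For general $f$ and $g$, set $Gf$ and $Gg$ to zero after time $m$ and apply $G^{-1}$. The resulting inputs lie in $\ell_2$ and agree with $f,g$ up to time $m$. Since (3.7) and $G$ are causal, $Ge$ is unchanged up to time $m$. The $\ell_2$ estimate then gives (3.8). □

For $\mu\ge0$, $\nu>0$ and $\mu+\nu<1$, let $\mathcal C(\mu,\nu)$ be the class of splittings $A=M-N$, of any order, with the following properties: $D$ is positive, $N$ has zero diagonal, and some $v>0$ satisfies

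$$|D-M|v\le\mu Dv,\qquad |N|v\le\nu Dv .$$

Every member is an H-splitting of an $H_+$-matrix.

**Theorem 3.3.** *Let $\theta\ge0$ and $0\le\theta+\varepsilon\le2$.*

*(i) Let $A=M-N$ be an H-splitting of an $H_+$-matrix, where $N$ has zero diagonal. Choose $v>0$ with $(\langle M\rangle-|N|)v>0$, and put*

$$\mu_i=\frac{(|D-M|v)_i}{d_iv_i},\qquad \nu_i=\frac{(|N|v)_i}{d_iv_i},\qquad w_i=w(\mu_i,\nu_i).$$

*Then (3.6) converges if $\omega_i>\max\{|\xi|w_i,\ 4\kappa w_i^2\}$ for all $i$.*

*(ii) Let $\Omega=\omega D$ and $w=w(\mu,\nu)$. Then (3.6) converges for every member of $\mathcal C(\mu,\nu)$ if*

$$\omega>\max\{|\xi|w,\ 2\kappa w^2\}.$$

*Proof.* (i) By Lemma 3 we can choose $p_i\in(w_i^2,1)$ with

$$\xi^2p_i\le\omega_i^2,\qquad 4\kappa p_i<\omega_i,\qquad \gamma^2:=\max_i\Big(\frac{\mu_i^2}{1-p_i}+\frac{\nu_i^2}{p_i}\Big)<1 .$$

For row $i$, the function $Z$ of Lemma 6 is $\omega_iZ_{\alpha_i\beta_i}$ with $|\alpha_i|,|\beta_i|\le\kappa p_i/(2\omega_i)<1/8$. Lemma 5(i) supplies one weight $\psi=|G|^2$ that serves all rows.

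Extend the error by zero to $k<0$, and let $f_i,g_i$ be the resulting inputs of row $i$. Let $\tilde e_i$ be the sequence that vanishes for $k<0$ and solves (3.7) with these inputs for all $k\in\mathbb Z$. Both $e_i$ and $\tilde e_i$ satisfy (3.7) for $k\ge1$, so

$$|e_i^{k+1}-\tilde e_i^{k+1}|\le\frac{|\omega_i-1|}{\omega_i+1}\,|e_i^k-\tilde e_i^k|\qquad(k\ge1).$$

Hence $\|G(e_i-\tilde e_i)\|_{\ell_2}\le C_1v_i(\|e^0\|+\|e^1\|)$, where $C_1$ is independent of the initial vectors.

Put $V_m=\max_j\|Ge_j\|_m/v_j$. Then $\|Gf_i\|_m\le\mu_iv_iV_m$ and $\|Gg_i\|_m\le\nu_iv_iV_m$. Applying Lemma 6 to $\tilde e_i$ gives

$$V_m\le\gamma V_m+C_1(\|e^0\|+\|e^1\|).$$

Since $\gamma<1$ and $G^{-1}$ is bounded, we obtain $\sum_k\|e^k\|^2\le C_2(\|e^0\|^2+\|e^1\|^2)$, with $C_2$ independent of the initial vectors.

The same estimate applies when the iteration is restarted at step $k$. The tails $\Gamma_k=\sum_{l\ge k}\|e^l\|^2$ therefore satisfy $\Gamma_k\le C_2(\Gamma_k-\Gamma_{k+2})$, and so they decay geometrically.

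(ii) Repeat the argument with the bounds $\mu,\nu$ in every row and a common $p$ satisfying $2\kappa p<\omega$. All rows now have the same $Z=\omega Z_{\alpha\beta}$, with $|\alpha|,|\beta|<1/4$. Use Lemma 5(ii) in place of Lemma 5(i). □

**Theorem 3.4.** *Let $w=w(\mu,\nu)$, $\Omega=\omega D$ and $0<\omega<|\xi|w$. Then (3.6) has a bounded nonconvergent orbit for some $q$ and some member of $\mathcal C(\mu,\nu)$ in which $A$ and $M$ are M-matrices and $N\ge0$.*

*Consequently, if*

$$\theta\ge0,\qquad 0\le\theta+\varepsilon\le2,\qquad 2\kappa w\le|\xi|, \tag{3.11}$$

*then (3.6) converges on all of $\mathcal C(\mu,\nu)$ for $\omega>|\xi|w$, and fails to do so for $\omega<|\xi|w$.*

*Proof.* Put $h=\mu w^2/(\nu(1-w^2))$. By Lemma 3, $0\le h<1$ and

$$\sqrt{h^2+(1-h^2)w^2}=\frac{w^2}{\nu}=\mu h+\nu .$$

Choose $t\in(0,\pi]$ such that $c=\cos(t/2)$ and $s=\sin(t/2)$ make $(c,|\xi|s)$ a positive multiple of $(h,\sqrt{1-h^2})$. Since $\omega<|\xi|w$,

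$$|c+\mathrm is\omega|<\mu c+\nu|c+\mathrm i\xi s| .$$

With $\lambda=\exp(\mathrm it)$, there are therefore complex numbers $a,b$ of modulus less than $1$ such that

$$c+\mathrm is\omega=\mu ca+\nu(c+\mathrm i\xi s)\bar\lambda b. \tag{3.12}$$

For large $n$, both $a$ and $b$ are convex combinations of $\zeta,\dots,\zeta^{n-1}$, where $\zeta=\exp(2\pi\mathrm i/n)$. Hence there are nonnegative circulant matrices $C_a,C_b$ with zero diagonal and unit row sums for which $u=(1,\zeta,\dots,\zeta^{n-1})^\top$ is an eigenvector, with eigenvalues $a$ and $b$.

Take $M=I-\mu C_a$, $N=\nu C_b$ and $q=-A\mathbf 1$. Then $z^*=\mathbf 1$, and $x^*=\omega>0$ in every row. So $\phi(x)=x$ for small $|x|$. By (3.9), equation (3.12) says that $Q=0$ for the mode $\lambda^ku$, that is, $y=x$. For small $\tau>0$, the sequence $z^k=\mathbf 1+\tau\operatorname{Re}(\lambda^ku)$ therefore satisfies (3.6). Its first component is $1+\tau\cos kt$, which does not converge.

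The last assertion follows by combining this with Theorem 3.3(ii). □

**Remark 3.2.** For $\varepsilon=0$ we have $\kappa=|\theta^2-1|$. Since $w<1$, condition (3.11) then holds on every class whenever $4/5\le\theta\le5/4$. It holds for any fixed $\theta\in(0,2]$ once $w$ is small enough.

In particular, the exact threshold of the NMMS method on $\mathcal C(\mu,\nu)$ is $w\le\sqrt{\nu(\mu+\nu)}$. To cover the same class, (1.3) needs $\omega>\mu+\nu$.

Finally we consider the choice of parameters. Let $R(\theta,\varepsilon,\omega)$ be the supremum of $\limsup_k\|e^k\|^{1/k}$ for (3.6) with $\Omega=\omega D$. The supremum is taken over $\mathcal C(\mu,\nu)$, all $q$ and all initial vectors. Put

$$\delta=1-\mu-\nu,\qquad r_0=\frac\nu{1-\mu},\qquad \varrho_r=\mu+\frac\nu r,\qquad h_r=\frac{1-r}{1+r}.$$

**Theorem 3.5.** *Let $w=w(\mu,\nu)$.*

*(i) For every $\omega>0$, the factor $R(1,1,\omega)$ is the smallest $r\in(0,1)$ with*

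$$h_r(1+\varrho_r)\le\omega\le(1-\varrho_r)/h_r. \tag{3.13}$$

*Its minimum over $\omega$ is the unique root $r_*\in(0,1)$ of $\mu+\nu/r=2r/(1+r^2)$. The minimum is attained at $\omega_*=(1-r_*^2)/(1+r_*^2)$.*

*(ii) If $w\ge1-\mu$, then*

$$r_0\le\inf_{\theta\ge0,\ \varepsilon\in\mathbb R,\ \omega>0}R(\theta,\varepsilon,\omega)\le r_*\le r_0+\frac{\delta^2}{2(1-\mu)^3}.$$

*(iii) For the NMMS method and every $\omega>0$,*

$$R(1,0,\omega)\ge1-\frac{2\delta}{\max\{\omega,w\}+1-\mu}.$$

*Proof.* (i) The left-hand side of (3.13) decreases strictly from $\infty$ to $0$ on $(0,1)$. The right-hand side is nonpositive for $r\le r_0$ and increases strictly from $0$ to $\infty$ on $[r_0,1)$. So a smallest $r$ exists. One inequality is an equality there, and both are strict for every larger $r<1$.

Up to the common factor $(1+r)/2$, the matrices of Theorem 3.1 are

$$S_0=\Omega-h_rM,\quad T_0=M-h_r\Omega,\quad S_1=h_rN/r,\quad T_1=-N/r,\quad S_2=T_2=0 .$$

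When (3.13) is strict, $\omega-h_r>h_r\varrho_r$ and $1-h_r\omega>\varrho_r$. Hence $s_i,t_i>0$ and

$$\tau(\omega-h_r)^2+(1-\tau)(1-h_r\omega)^2>\varrho_r^2(\tau h_r^2+1-\tau),$$

which implies (3.3). This proves the upper bound for $R(1,1,\omega)$.

For the lower bound, take $M=I-\mu\Pi$ and $N=\nu\Pi$, where $\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Let $\tau>0$ be small.

- If $h_r\omega=1-\varrho_r$, take $q=-A\mathbf 1$. Then $z^k=(1+\tau r^k)\mathbf 1$ satisfies (3.6), because $r(\omega+1-\varrho_r)=\omega-1+\varrho_r$.
- If $\omega=h_r(1+\varrho_r)$, take $q=\mathbf 1$. Then $z^k=\tau r^k(1,-1)^\top$ satisfies (3.6), because $r(\omega+1+\varrho_r)=1+\varrho_r-\omega$.

In both cases the error decays with factor exactly $r$.

The interval (3.13) is nonempty if and only if $\varrho_r\le(1-h_r^2)/(1+h_r^2)=2r/(1+r^2)$. This is equivalent to $r\ge r_*$. At $r=r_*$ the interval is the single point $\omega_*$.

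(ii) If $\omega<|\xi|w$, then $R\ge1$ by Theorem 3.4. Otherwise $\omega\ge\xi(1-\mu)$. Use the same $2\times2$ splitting with $q=-A\mathbf 1$. For $0<r<1$ and small $\tau$, the sequence $(1+\tau r^k)\mathbf 1$ satisfies (3.6) if

$$F(r):=(1+r)(1-\varrho_r)-(1-r)(\omega-\xi\nu/r)=0 .$$

We have $F(1)=2\delta>0$ and $F(r_0)=-(1-r_0)(\omega-\xi(1-\mu))\le0$. So $F$ has a root in $[r_0,1)$, and $R\ge r_0$.

The equation for $r_*$ gives

$$(1-\mu)(r_*-r_0)=\frac{r_*(1-r_*)^2}{1+r_*^2}\le\frac{(1-r_0)^2}2=\frac{\delta^2}{2(1-\mu)^2},$$

which is the last inequality in (ii).

(iii) If $\omega<w$, then $R\ge1$ by Theorem 3.4. If $\omega\ge w$, use $F$ with $\xi=1$. Its root is $r=1-2\delta/(\omega+1-\mu)$, and the bound is trivial when this number is not positive. □

**Remark 3.3.** Fix $\nu\in(0,1)$ and let $\delta\to0$. Then $w\to\sqrt\nu>\nu$, so part (ii) applies for small $\delta$. Both $1-r_*$ and the best possible value of $1-R$ equal $\delta/\nu+O(\delta^2)$. For the NMMS method, by contrast,

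$$1-R\le(2+o(1))\,\frac{\delta}{\nu+\sqrt\nu}$$

for every $\omega$. The second sweep thus improves the worst-case rate by an asymptotic factor of at least $(1+\nu^{-1/2})/2$, which is unbounded as $\nu\to0$. Also $\omega_*\sim\delta/\nu$ tends to zero, so the best parameter lies far outside the range covered by (1.3).

## 4. Numerical examples

The numbers below are evaluations of the formulas of Section 3. No computer experiments are reported.

**Example 4.1.** Consider the five-point matrix of [8, Example 4.1] with a positive shift, and the option-pricing matrix $\operatorname{tridiag}(-\tau,1+2\tau,-\tau)$ of [8, Example 4.3]. Their Gauss–Seidel splittings belong to $\mathcal C(\nu,\nu)$ for some $\nu<1/2$, with $v=\mathbf 1$. Here

$$w^2=\tfrac12\big(1-\sqrt{1-4\nu^2}\big)<\tfrac12 .$$

The experiments in [8] use $\varepsilon=0$ and $\omega=1$. Theorem 3.3(ii) gives convergence for all $0\le\theta\le\sqrt2$, independently of the mesh, the shift and $\tau$. By Theorem 3.4, $\sqrt2$ is the largest such bound that is valid on all the classes $\mathcal C(\nu,\nu)$.

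For the tridiagonal matrix of order $n$ and $\theta>1$, condition (1.3) is equivalent to

$$2\tau\sqrt\theta\,\cos\frac{\pi}{n+1}<1+2\tau.$$

This range shrinks to $\theta=1$ as $n$ and $\tau$ grow. For the run with $\tau=16.875$ in [8, Table 3], it requires $\theta<1.061$. The best value observed there, $\theta=1.1$, is outside that range and inside ours.

**Example 4.2.** Table 1 evaluates Theorem 3.5 for two classes.

**Table 1.** Thresholds and worst-case factors on $\mathcal C(\mu,\nu)$.

| $(\mu,\nu)$ | $w$ | $R(1,0,1)$ | $\inf_\omega R(1,0,\omega)$ | $\omega_*$ | $R(1,1,\omega_*)$ |
|---|---|---|---|---|---|
| $(0.49,\ 0.49)$ | $0.633$ | $\ge0.9735$ | $\ge0.9649$ | $0.039$ | $0.9622$ |
| $(0.98,\ 0.019)$ | $0.117$ | $\ge0.9980$ | $\ge0.9854$ | $0.029$ | $0.9710$ |

**Example 4.3.** The terms containing $\kappa$ cannot simply be deleted from Theorem 3.3. Take

$$A=\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad M=5I,\qquad \Omega=I,\qquad q=-123\cdot\mathbf 1,\qquad \theta=\varepsilon=0 .$$

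Here $\xi=0$, so the condition $\omega>|\xi|w$ holds. On multiples of $\mathbf 1$, (3.6) reads

$$6z^{k+1}=-4z^{k-1}+|8z^k-123|+123 .$$

This recursion has the periodic orbit $10,17,16,10,17,16,\dots$. Cycles of this kind are known from counterexamples to the discrete-time Kalman conjecture [21].

## 5. Conclusions

For $H_+$-matrices we replaced the comparison condition behind the convergence theorems of [8] by a strictly weaker one. With equal H-splittings, $\theta=1$ and $\Omega_2=\Omega_4=0$, the matrix $\Omega$ only needs to be positive diagonal. For the family (3.6) on $\mathcal C(\mu,\nu)$, we obtained the exact threshold under (3.11). We also found parameters that are optimal in the worst case, to first order in $\delta$.

The sharpness and optimality statements concern whole classes of splittings, and a particular matrix may behave better. We have not settled the boundary case $\omega=|\xi|w$ or the exact threshold outside (3.11). The optimal choice of nonzero $\Omega_2$ and $\Omega_4$ also remains open.
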